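\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Id}{\mathrm{I}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Exact Capacity of Writing onto Fast Fading Dirt:\\
When Knowing the Interference Is Worth Nothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the ``Writing onto Fast Fading Dirt'' (WFFD) channel, the transmitter knows one or more white Gaussian interference sequences non-causally, and only the receiver knows the i.i.d.\ fading that multiplies them. Rini and Shamai asked in which fading regimes the transmitter's knowledge is useless. We show that for broad classes of fading it is \emph{exactly} useless: at every transmit power, capacity equals the rate of treating interference as noise.
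For independent complex Rayleigh fading, this holds whenever no interferer carries more than half of the mean interference-plus-noise power. Two equally strong interferers thus suffice, however strong they are, and so does a single interferer no stronger than the noise.
It also holds for an $n$-antenna receiver that hears at least $n+1$ complex, or $n+2$ real, interferers through isotropic fading. Neither the fraction one half nor these numbers of interferers can be improved.
The converse rests on a sharp entropy inequality for arbitrarily shifted random projections of a Gaussian vector.
For a single-antenna receiver, the same inequality and a Besicovitch-type pre-coder give capacity to within a universal constant for every zero-mean Gaussian fading law. For other laws with finite variance and differential entropy, the gap is controlled by their divergence from the Gaussian law. The gain against a dominant interferer is then doubly logarithmic.
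\end{abstract}

\section*{Introduction}

Costa \cite{costa} showed that additive Gaussian interference costs no rate if the transmitter knows it in advance. The transmitter must, however, know the interference \emph{as it is received}. A base station can learn over the backhaul what its neighbours will send, but their signals reach the mobile through fading links that only the mobile can measure.

The ``Writing onto Fast Fading Dirt'' (WFFD) channel models this situation. Its output is
\[
Y=X+A_1S_1+\dots+A_KS_K+Z,
\]
where the transmitter knows the Gaussian states $S_j$ and the receiver knows the fast fading $A_j$. The states may come from $K$ base stations or from $K$ antennas of one base station.

Rini and Shamai \cite{wffd} studied the real channel with $K=1$ and closed with three problems: to characterize capacity for Gaussian, Rayleigh and uniform fading; to find its behaviour under strong interference, where they expected pre-coding to become ineffective; and to determine the regimes in which fading makes the transmitter's knowledge useless.

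Our main result addresses the last problem in its strongest form. We identify broad regimes in which no code gains anything from the states, at any finite signal and interference power. This cannot be shown by a degrees-of-freedom or constant-gap analysis, which leaves room for a gain of several bits. Our converse also leads to a constant-gap answer to the first two problems.

\subsubsection*{Related Results}
The WFFD channel is a Gel'fand-Pinsker (GP) channel \cite{gp}, so its capacity is the value of a non-convex optimization over an auxiliary random variable. Gaussian and lattice choices of this variable are evaluated in \cite{avner}. Approximate capacities are given in \cite{wffd,rs15} for certain discrete fading laws, and in \cite{wffd} for narrow continuous laws and one fat-tailed law. A receiver that does not know the fading is treated in \cite{rs15}, and discrete states in \cite{rs16}. We are not aware of an earlier exact evaluation of the capacity for Gaussian states and a continuous fading law.

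The converses in \cite{wffd} compare the outputs under finitely many fading realizations. This method goes back to the ``carbon copying'' problem of Khisti \emph{et al.}\ \cite{khisti}. It was applied to an unknown phase by Grover and Sahai \cite{grover}, and to a compound channel with a vector state by Kao and Sabharwal \cite{kao}. These works prove the loss of a fraction of the pre-log. If input and state undergo the \emph{same} fading, pre-coding remains effective \cite{bennatan,hindy}; that model is not considered here.

The closest technique to ours is the aligned image sets bound of Davoodi and Jafar \cite{dj}, which was applied to the WFFD channel in \cite{rs16}. It bounds an entropy by the expected number of inputs that collide at the receiver. For fading with a bounded density, it limits the benefit of alignment to order $\log\log P$. The same collision count underlies C\'ordoba's bound for planar Kakeya sets \cite{cordoba}. Our converse modifies this count so that it loses nothing.

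Geometry also suggests why the number of interferers matters. For a fixed message, the noiseless outputs $y=x(s)+as$ form a hyperplane of the $(a,y)$ space for each slope $s$. A pre-coder tries to pack these hyperplanes into a small set. Lines in the plane can be packed in this way, as in the constructions of Besicovitch sets \cite{sawyer,keich}. In higher dimension, a set containing a translate of every hyperplane cannot be null \cite{marstrand,falconer}. Our entropy inequality is a sharp Gaussian counterpart of that fact.

\subsubsection*{Contributions}
We treat real and complex channels together. Put $d=3$ in the real case and $d=2$ in the complex case.

\smallskip\noindent
$\bullet$ {\bf Sec.~\ref{sec:outer}-- An outer bound.}
We prove that adding a function of a Gaussian vector to its random projection of real codimension two cannot lower the average entropy. It follows that, for symmetric fading, the gain from state knowledge is at most the divergence of the fading law from an explicit class of laws.

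\smallskip\noindent
$\bullet$ {\bf Sec.~\ref{sec:exact}-- Exact capacity.}
Treating interference as noise is optimal for zero-mean Gaussian fading if no interferer carries more than a fraction $1/d$ of the interference-plus-noise power. It is also optimal for every isotropic fading with $K\ge d$, and we extend this to multi-antenna links. Both thresholds are best possible. For the model of \cite{wffd}, we obtain the exact capacity for zero-mean Gaussian fading no stronger than the noise, and for a family of fat-tailed laws of arbitrary strength.

\smallskip\noindent
$\bullet$ {\bf Sec.~\ref{sec:dominant}-- A dominant interferer.}
For a single-antenna receiver and fading with finite variance and differential entropy, we determine capacity to within a gap that depends only on the non-Gaussianity of the fading. Up to this gap, only the strongest interferer can be mitigated, and the gain is doubly logarithmic.

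\subsubsection*{Paper Organization}
Sec.~\ref{sec:model} defines the channel and Sec.~\ref{sec:related} recalls the known results we use. Secs.~\ref{sec:outer}--\ref{sec:dominant} contain the results listed above, and Sec.~\ref{sec:concl} concludes. Three proofs are deferred to the appendices.

\section{Channel Model}
\label{sec:model}

Let $\F$ be $\R$ or $\mathbb C$, let $\beta\in\{1,2\}$ be its real dimension, and put
\[
d_n=n+2/\beta,\qquad d=d_1 .
\]
A random vector or matrix over $\F$ is \emph{standard} if its real coordinates are i.i.d.\ $\mathcal N(0,1)$. Complex Gaussian laws are circularly symmetric, and ``unitary'' means orthogonal if $\F=\R$. A matrix with orthonormal rows is \emph{Haar} if it is distributed as the first rows of a uniformly random unitary matrix. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $h_0=\frac\beta2\log 2\pi e$.

One use of the WFFD channel with $K$ interferers is
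\begin{equation}
Y=X+AS+Z. \label{eq:model}
\end{equation}
The state $S\in\F^K$ and the noise $Z\in\F$ are standard. The fading $A\sim P_A$ is a row vector in $\F^K$ with $\E\log(1+|A|^2)<\infty$. These three variables are independent, and i.i.d.\ over time. Unequal powers and correlations of the states can be absorbed into $A$. The channel of \cite{wffd} is the case $\F=\R$, $K=1$, with our $A$ in place of its $cA$. We call the fading \emph{symmetric} if $-A$ has the law of $A$.

\begin{definition}{\bf Code and capacity.}
A code of length $N$ maps a uniform message and the whole state sequence to inputs with $\frac1N\sum_i\E|X_i|^2\le\beta P$. The decoder observes the output and fading sequences. The capacity $\Cc$ is the supremum of the rates attainable with vanishing average error probability.
\end{definition}

By the GP theorem with an input cost \cite{gp}, \cite[Ch.~7]{egk},
\begin{equation}
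\Cc=\sup\ \big\{I(U;Y|A)-I(U;S)\big\}
=\sup\ \big\{h(Y|A)-h(Y|A,U)-I(U;S)\big\}. \label{eq:gp}
\end{equation}
The supremum is over $(U,X,S)$ independent of $(A,Z)$, with $\E|X|^2\le\beta P$ and $I(U;S)<\infty$. If the transmitter does not know the state, the capacity is
\begin{equation}
\Cc_0=\frac\beta2\,\E\log\Big(1+\frac{P}{1+|A|^2}\Big). \label{eq:c0}
\end{equation}
It is attained by a Gaussian codebook and by treating $AS$ as noise. Thus $\Cc-\Cc_0\ge0$ is the value of state knowledge.

\begin{lem}{\bf Weakening an interferer.}
\label{lem:mono}
Replacing $A_1$ by $tA_1$, where $0<t<1$, does not decrease $\Cc$.
\end{lem}
\begin{IEEEproof}
For $K=1$ this is in \cite[Sec.~I]{wffd}. The same argument works in general; see App.~\ref{app:mono}.
\end{IEEEproof}

\section{Related Results}
\label{sec:related}

\noindent
$\bullet$ {\bf Writing on dirty paper.}
If $A$ is deterministic, then $\Cc=\frac\beta2\log(1+P)$ for every $K$ \cite{costa}. Without fading, the number of interferers is irrelevant.

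\medskip\noindent
$\bullet$ {\bf The WFFD channel with continuous fading.}
Two constant-gap results are given in \cite[Sec.~IV]{wffd}. If half of the fading mass lies in a short interval, superposition and Costa pre-coding against one fading value approach capacity. For a suitable density proportional to $1/a$ on an interval, treating interference as noise is within $3$ bits of capacity. We use these results only for comparison.

\medskip\noindent
$\bullet$ {\bf Classical tools.}
The first is Archimedes' theorem in general dimension: the first $m$ coordinates of a uniform point on a centred sphere in $\R^{m+2}$ are uniform on the ball of the same radius in $\R^m$. We use it in the following form.

\begin{lem}{\bf Archimedes.}
\label{lem:arch}
If $\Omega$ is an $n\times d_n$ Haar matrix and $v\in\F^{d_n}$, then $\Omega v$ is uniform on the centred ball of radius $|v|$ in $\F^n$.
\end{lem}

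The second is the Donsker-Varadhan inequality. For probability measures $\mathsf P,\mathsf Q$ and a function $\Psi\ge0$,
\begin{equation}
\E_{\mathsf P}\log\Psi\le D(\mathsf P\|\mathsf Q)+\log\E_{\mathsf Q}\Psi. \label{eq:dv}
\end{equation}
The third is the conditional entropy power inequality \cite[Ch.~2]{egk}. If $V,Z'\in\F$ and $Z'$ is independent of $(V,T)$, then
\begin{equation}
e^{\frac2\beta h(V+Z'|T)}\ge e^{\frac2\beta h(V|T)}+e^{\frac2\beta h(Z')}. \label{eq:epi}
\end{equation}
We also use the \emph{cross-entropy bound} $h(V)\le-\E\log g(V)$, valid for every density $g$.

\section{An outer bound from random projections}
\label{sec:outer}

By \eqref{eq:gp}, a converse needs a lower bound on $h(Y|A,U)+I(U;S)$ that holds however $X$ depends on $S$. The next lemma provides it.

Let $\sigma$ be the law of an $n\times d_n$ Haar matrix. For an invertible $d_n\times d_n$ matrix $\Gamma$, define
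\[
J(\omega)=\det(\omega\Gamma\Gamma^*\omega^*)^{\beta/2},\qquad
z=\int\frac{\sigma(d\omega)}{J(\omega)},\qquad
\sigma_\Gamma(d\omega)=\frac{\sigma(d\omega)}{zJ(\omega)} .
\]

\begin{lem}{\bf Shifted projections of a Gaussian vector.}
\label{lem:main}
Let $(U,X,G)$ have any joint law such that $G\in\F^{d_n}$ is standard and $X\in\F^n$ has a finite second moment. Let $\Omega$ be an $n\times d_n$ matrix with orthonormal rows and law $\pi$, and let $\tilde Z\in\F^n$ be standard. Assume that $(U,X,G)$, $\Omega$ and $\tilde Z$ are independent. Then, for every $\epsilon>0$,
\begin{equation}
h(X+\Omega\Gamma G+\epsilon\tilde Z\,|\,\Omega,U)+I(U;G)\ \ge\ h(\Omega\Gamma G\,|\,\Omega)-D(\pi\|\sigma_\Gamma). \label{eq:main}
\end{equation}
\end{lem}

For $\pi=\sigma_\Gamma$, equality is approached with $X=0$, constant $U$ and $\epsilon\to0$.

\begin{IEEEproof}
We may assume that $I(U;G)$ and $D(\pi\|\sigma_\Gamma)$ are finite. Put $m=\beta n$ and
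\[
V=X+\Omega\Gamma G+\epsilon\tilde Z,\qquad R=|G|,\qquad \varphi(r)=(2\pi)^{-m/2}e^{-r^2/2}.
\]
Let $\gamma$ be the law of $G$, let $\kappa$ be the volume of the unit ball of $\R^m$, and let $\phi_\epsilon$ be the density of $\epsilon\tilde Z$.

\smallskip\noindent
$\bullet$ {\bf A potential bound.}
We first show that, for all $g\in\F^{d_n}$ and $r\ge0$,
\begin{equation}
\int_{|g'|>r}\frac{\gamma(dg')}{\kappa\,|\Gamma(g'-g)|^m}\le z\,\varphi(r). \label{eq:pot}
\end{equation}
For fixed $\omega$ we can write $\omega\Gamma G=(\omega\Gamma\Gamma^*\omega^*)^{1/2}G_1$, where $(G_1,G_2)$ is a unitary image of $G$ and $G_1\in\F^n$. The vector $G_2$ has two real coordinates, so $\Pr[|G_2|^2>s]=e^{-s/2}$ for $s\ge0$. On the event $R>r$, the vector $G_1$ therefore has the sub-probability density
\[
\varphi(|y|)\Pr\big[|G_2|^2>r^2-|y|^2\big]=\varphi(\max\{r,|y|\})\le\varphi(r).
\]
On the same event, $\omega\Gamma G$ has density at most $\varphi(r)/J(\omega)$. Hence, for $\delta>0$,
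\[
\frac1{\kappa\delta^m}\int\sigma(d\omega)\Pr\big[|\omega\Gamma(G-g)|\le\delta,\ R>r\big]\le z\,\varphi(r).
\]
Integrate over $\omega$ first. By Lem.~\ref{lem:arch}, the left side equals
\[
\int_{|g'|>r}\frac{\gamma(dg')}{\kappa\max\{\delta,|\Gamma(g'-g)|\}^m}.
\]
Letting $\delta\downarrow0$ proves \eqref{eq:pot}.

\smallskip\noindent
$\bullet$ {\bf Collisions with states of larger norm.}
Define
\[
F(u,\omega,v,r)=\int\phi_\epsilon(v-x'-\omega\Gamma g')\,1_{\{|g'|>r\}}\,P_{X,G|U}(dx',dg'|u).
\]
Since $I(U;G)<\infty$, the law of $G$ given $U=u$ is absolutely continuous for almost every $u$. Thus $F(u,\omega,\cdot,0)$ is the conditional density of $V$. By Bayes' rule,
\[
\frac{F(u,\omega,v,r)}{F(u,\omega,v,0)}=\Pr[R>r\,|\,U=u,\Omega=\omega,V=v],
\]
and this conditional law of $R$ has no atoms. The ratio, evaluated at $(U,\Omega,V,R)$, is therefore uniform on $(0,1)$. Its logarithm has mean $-1$, which gives the identity
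\begin{equation}
h(V|\Omega,U)=-\E\log F(U,\Omega,V,R)-1. \label{eq:pit}
\end{equation}

\smallskip\noindent
$\bullet$ {\bf Change of measure.}
Let $\mathsf P$ be the law of $(U,G,X,\Omega,\tilde Z)$. Let $\mathsf Q$ be the law under which $U\sim P_U$, $G\sim\gamma$, $\Omega\sim\sigma_\Gamma$ and $\tilde Z$ are independent, and $X$ is drawn from a fixed version of $P_{X|U,G}$. Then
\[
D(\mathsf P\|\mathsf Q)=I(U;G)+D(\pi\|\sigma_\Gamma).
\]
Put $\Psi=J(\Omega)F(U,\Omega,V,R)/\varphi(R)$. By Lem.~\ref{lem:arch}, for every $\xi\in\F^n$,
\[
\int\sigma_\Gamma(d\omega)\,J(\omega)\,\phi_\epsilon\big(\xi+\omega\Gamma(g-g')\big)\le\frac1{z\kappa\,|\Gamma(g-g')|^m}.
\]
We apply this with $\xi=x-x'+\epsilon\tilde z$, which removes all dependence on the shifts $x$ and $x'$. Under $\mathsf Q$, the variable $U$ is independent of $G$, and the average of $P_{G|U}(dg'|u)$ over $u$ is $\gamma(dg')$. Therefore
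\[
\E_{\mathsf Q}\Psi\le\int\frac{\gamma(dg)}{z\,\varphi(|g|)}\int_{|g'|>|g|}\frac{\gamma(dg')}{\kappa\,|\Gamma(g-g')|^m}\le1,
\]
by \eqref{eq:pot}. Now \eqref{eq:dv} and \eqref{eq:pit} yield
\[
h(V|\Omega,U)+D(\mathsf P\|\mathsf Q)\ge\E\log J(\Omega)-\E\log\varphi(R)-1 .
\]
Since $\E R^2=m+2$, the right side is $\E\log J(\Omega)+\frac m2\log2\pi e=h(\Omega\Gamma G|\Omega)$.
\end{IEEEproof}

\begin{rem}
The usual collision bound \cite{dj,cordoba} corresponds to applying Jensen's inequality to the full density $F(U,\Omega,V,0)$. This loses a constant, because a Gaussian density is not flat. After the restriction to $|g'|>R$, the density for $X=0$ and $\epsilon\to0$ is flat on the whole range of $V$ given $R$. By \eqref{eq:pit}, the restriction costs exactly one nat for every encoder.
\end{rem}

The lemma applies without loss to the following fading laws.

\begin{definition}{\bf Archimedean laws.}
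Let $\Omega$ be a row vector uniform on the unit sphere of $\F^d$. A measure on $\F^K$ is a \emph{spherical mixture} if it equals $\int\mathrm{law}(\Omega B)\,\lambda(dB)$ for some $\sigma$-finite measure $\lambda$ on $d\times K$ matrices. A probability law $Q$ is \emph{Archimedean} if $(1+|a|^2)^{\beta/2}Q(da)$ is a spherical mixture.
\end{definition}

Every Archimedean law is symmetric.

\begin{thm}{\bf Outer bound on the value of state knowledge.}
\label{th:outer}
If the fading is symmetric, then for every $P$ and every Archimedean law $Q$,
\begin{equation}
\Cc\le\Cc_0+D(P_A\|Q). \label{eq:outer}
\end{equation}
In particular, $\Cc=\Cc_0$ if $P_A$ is Archimedean. For arbitrary fading, \eqref{eq:outer} holds with $\frac\beta2\log2$ added to the right side.
\end{thm}

\begin{IEEEproof}
Fix $(U,X,S)$ as in \eqref{eq:gp} and assume $D(P_A\|Q)<\infty$.

\smallskip\noindent
$\bullet$ {\bf The output entropy.}
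Put $w=1+P+|A|^2$. The cross-entropy bound gives
\[
h(Y|A)\le\E\Big[\frac\beta2\log2\pi w+\frac{|Y|^2}{2w}\Big].
\]
For symmetric fading $\E[\bar XAS/w]=0$, so that
\begin{equation}
h(Y|A)\le h_0+\frac\beta2\E\log(1+P+|A|^2). \label{eq:hy}
\end{equation}
In general $\E[|Y|^2\,|\,A]\le2\beta w$, and \eqref{eq:hy} holds with an extra $\frac\beta2\log2$.

\smallskip\noindent
$\bullet$ {\bf The conditional entropy.}
Take $n=1$, and let $\lambda$ be the mixing measure associated with $Q$. Then
\[
\tilde Q(dB,d\omega)=(1+|\omega B|^2)^{-\beta/2}\lambda(dB)\,\sigma(d\omega)
\]
is a probability measure under which $\omega B\sim Q$. Let $\tilde P$ have density $\frac{dP_A}{dQ}(\omega B)$ with respect to $\tilde Q$, so that $D(\tilde P\|\tilde Q)=D(P_A\|Q)$.

Draw $(B,\Omega)\sim\tilde P$ and a standard $S_0\in\F^d$, independent of each other and of $(U,X,S)$. Put $A=\Omega B$ and $Z=\Omega S_0$. Then $A\sim P_A$, and $Z$ is standard and independent of $(B,\Omega,U,X,S)$. We have thus realized \eqref{eq:model} as
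\[
Y=X+\Omega\Gamma G,\qquad \Gamma=(\Id+BB^*)^{1/2},\qquad G=\Gamma^{-1}(BS+S_0).
\]
Given $B=b$, the vector $G$ is standard, $\Omega$ is independent of $(U,X,G)$, and $I(U;G|B=b)\le I(U;S)$. Moreover $J(\omega)=(1+|\omega b|^2)^{\beta/2}$, so $\sigma_\Gamma$ is the conditional law of $\omega$ under $\tilde Q$.

Apply Lem.~\ref{lem:main} for each $b$ and average. By the chain rule, the divergence terms average to at most $D(\tilde P\|\tilde Q)$. Since $A$ is a function of $(B,\Omega)$, we get
\[
h(Y+\epsilon\tilde Z|A,U)+I(U;S)\ge h_0+\frac\beta2\E\log(1+|A|^2)-D(P_A\|Q).
\]
Finally,
\[
h(Y+\epsilon\tilde Z|A,U)-h(Y|A,U)=I(\tilde Z;Y+\epsilon\tilde Z|A,U)\le I(\tilde Z;Z+\epsilon\tilde Z),
\]
which tends to zero with $\epsilon$. Together with \eqref{eq:gp} and \eqref{eq:hy}, this proves the theorem.
\end{IEEEproof}

\section{WFFD channels in which state knowledge is useless}
\label{sec:exact}

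\subsubsection{A single-antenna receiver}

When $\E|A|^2<\infty$, let $c_1^2\ge\dots\ge c_K^2$ be the eigenvalues of $\E[A^*A]$, and put
\[
\tau=1+c_1^2+\dots+c_K^2 .
\]
A unitary change of the state leaves $\Cc$ unchanged, so we may assume that $\E[A^*A]$ is diagonal with these entries. For independent zero-mean links, the $c_j^2$ are the interference-to-noise ratios, and $\tau$ is the normalized interference-plus-noise power.

\begin{thm}{\bf Exact capacity.}
\label{th:exact}
In each of the following cases, and for every $P$,
\[
\Cc=\frac\beta2\,\E\log\Big(1+\frac P{1+|A|^2}\Big).
\]
\begin{enumerate}
\item[(i)] $A$ is zero-mean Gaussian and $c_1^2\le\tau/d$. For complex Rayleigh fading, this condition reads
\[
c_1^2\le1+c_2^2+\dots+c_K^2 .
\]
\item[(ii)] $K\ge d$ and $A$ is isotropic, that is, $AO$ has the law of $A$ for every unitary $O$.
\item[(iii)] $K=1$ and $A$ has a density $p$ such that $(1+|a|^2)^{\beta/2}p(a)$ is a non-increasing function of $|a|$.
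\end{enumerate}
\end{thm}

\begin{IEEEproof}
By Th.~\ref{th:outer}, it suffices to show that $P_A$ is Archimedean.

\smallskip\noindent
$\bullet$ {\bf Case (i).}
Write $A_j=c_jg_j/\sqrt\beta$ with $g$ standard, and put $e_j=|g_j|^2/\beta$. For $\mathcal J\subseteq\{1,\dots,K\}$ with $|\mathcal J|\le d$, let
\[
w_{\mathcal J}(g)=d-|\mathcal J|+\sum_{j\in\mathcal J}e_j .
\]
We claim that the law of $g$ weighted by $w_{\mathcal J}$ is a spherical mixture. Append $d-|\mathcal J|$ independent standard coordinates to $(g_j)_{j\in\mathcal J}$ to obtain $\tilde g\in\F^d$. Then $w_{\mathcal J}=\E[|\tilde g|^2/\beta\,|\,g]$. Under the weight $|\tilde g|^2$, the vector $\tilde g$ is still isotropic, so $\tilde g=r\Omega$ with $r$ independent of $\Omega$. The other coordinates of $g$ are still standard and independent of $\tilde g$. They can be written as $\Omega M$ with an independent standard matrix $M$. Thus $g=\Omega B$ with $B$ a function of $(r,M)$, which proves the claim.

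The numbers $x_j=dc_j^2/\tau$ lie in $[0,1]$ and sum to $d-d/\tau$. The vertices of the polytope $\{x\in[0,1]^K:\sum_jx_j\le d\}$ are the indicators of sets of size at most $d$. So there is a random such set $\mathcal J$ with $\Pr[j\in\mathcal J]=x_j$, and
\[
\E_{\mathcal J}\,w_{\mathcal J}(g)=\frac d\tau\Big(1+\sum_jc_j^2e_j\Big)=\frac d\tau(1+|A|^2).
\]
Linear images and mixtures of spherical mixtures are spherical mixtures. Hence $(1+|a|^2)P_A(da)$ is one. This settles the complex case.

In the real case, write
\[
(1+|a|^2)^{1/2}=(1+|a|^2)\int_0^\infty e^{-t(1+|a|^2)}\frac{dt}{\sqrt{\pi t}} .
\]
The measure $e^{-t|a|^2}P_A(da)$ is a multiple of the Gaussian law with variances $\tilde c_j^2=c_j^2/(1+2tc_j^2)$. These satisfy the hypothesis, because
\[
1+\sum_j\tilde c_j^2\ge\frac{\tau}{1+2tc_1^2}\ge d\,\tilde c_1^2 .
\]
The preceding argument therefore applies for each $t$, and we integrate over $t$.

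\smallskip\noindent
$\bullet$ {\bf Case (ii).}
The weighted law is a mixture of uniform laws on spheres. The uniform law on the sphere of radius $r$ is that of $r\Omega B$, where $B$ is an independent $d\times K$ Haar matrix.

\smallskip\noindent
$\bullet$ {\bf Case (iii).}
The function $(1+|a|^2)^{\beta/2}p(a)$ tends to zero at infinity, as otherwise $p$ would not be integrable. It is therefore a mixture of indicators of centred balls. By Lem.~\ref{lem:arch}, the uniform law on such a ball is that of $\Omega B$ for a vector $B$.
\end{IEEEproof}

Case (iii) applies to the channel of \cite{wffd}. A zero-mean Gaussian law of variance $c^2$ satisfies it precisely when $c^2\le1$. So does, for every $M>0$, the density
\[
p(a)\propto(1+|a|^2)^{-\beta/2}\,1_{\{|a|\le M\}} .
\]
This is a symmetric version of the fat-tailed law of \cite{wffd}, and for it the gap to capacity is zero.

\subsubsection{A multi-antenna link}

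Consider now
\begin{equation}
Y=HX+AS+Z, \label{eq:mimo}
\end{equation}
where $Z\in\F^n$ is standard, $A$ is an $n\times K$ matrix, and $X$ has any dimension and satisfies the same power constraint. The pair $(H,A)$ is i.i.d.\ over time, independent of $(S,Z)$, and known only at the receiver. We assume $\E\log(1+\|H\|^2+\|A\|^2)<\infty$. Formula \eqref{eq:gp} holds with $(H,A)$ in place of $A$.

\begin{thm}{\bf Exact capacity when interferers outnumber receive antennas.}
\label{th:mimo}
Suppose that $(H,AO)$ has the law of $(H,A)$ for every unitary $O$. Suppose also that $K\ge n+1$ if $\F=\mathbb C$, and $K\ge n+2$ if $\F=\R$. Then the capacity of \eqref{eq:mimo} equals the capacity without state knowledge:
\begin{equation}
\Cc=\max_{\Phi\succeq0,\ \tr\Phi\le P}\ \frac\beta2\,\E\log\frac{\det(\Id+AA^*+H\Phi H^*)}{\det(\Id+AA^*)}. \label{eq:cmimo}
\end{equation}
\end{thm}

This covers i.i.d.\ Rayleigh fading of $A$ at any interference power, with any independent direct link.

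\begin{IEEEproof}

\noindent
$\bullet$ {\bf Achievability.}
Use a Gaussian codebook and ignore the state.

\smallskip\noindent
$\bullet$ {\bf Converse.}
Let $\Phi=\E[XX^*]/\beta$. We apply the cross-entropy bound as in \eqref{eq:hy}. The cross term vanishes by invariance under $O=-\Id$, so
\[
h(Y|H,A)\le nh_0+\frac\beta2\E\log\det(\Id+AA^*+H\Phi H^*).
\]
It remains to prove
\begin{equation}
h(Y|H,A,U)+I(U;S)\ge nh_0+\frac\beta2\E\log\det(\Id+AA^*). \label{eq:goal}
\end{equation}

By invariance and the polar decomposition, we may take $A=L\Theta$, where $L=(AA^*)^{1/2}$ and $\Theta$ is an $n\times K$ Haar matrix independent of $(H,L)$. Condition on $(H,L)$. Rotate the output so that $L$ is diagonal, with entries $l_1\ge\dots\ge l_r>0$ followed by zeros. For small $\epsilon>0$ and $i\le r$, split the noise and write
\[
Y_i=l_iV_i+\sqrt{1-\epsilon^2l_i^2}\,Z_i',\qquad V_i=(HX)_i/l_i+(\Theta S)_i+\epsilon\tilde Z_i,
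\]
where $Z'$ and $\tilde Z$ are independent and standard. Define $\delta_0=0$ and
\[
\delta_k=kh_0-h(V_1,\dots,V_k|\Theta,U).
\]
Since $K\ge d_k$, the first $k$ rows of $\Theta$ are distributed as $\Omega B$, where $\Omega$ and $B$ are independent Haar matrices of sizes $k\times d_k$ and $d_k\times K$. Apply Lem.~\ref{lem:main} given $B$, with $G=BS$ and $\Gamma=\Id$. It shows that
\begin{equation}
\delta_k\le I(U;S),\qquad 1\le k\le r. \label{eq:defect}
\end{equation}

Put $v_i=1+(1-\epsilon^2)l_i^2$ and $\lambda_i=l_i^2/v_i$, with $\lambda_{r+1}=0$. Then $1\ge\lambda_1\ge\dots\ge\lambda_r$. By \eqref{eq:epi} and the concavity of the logarithm,
\begin{align*}
h(Y_i|Y_1,\dots,Y_{i-1},\Theta,U)
&\ge h(Y_i|V_1,\dots,V_{i-1},\Theta,U)\\
&\ge h_0+\frac\beta2\log v_i+\frac\beta2\log\Big(\lambda_ie^{-\frac2\beta(\delta_i-\delta_{i-1})}+1-\lambda_i\Big)\\
&\ge h_0+\frac\beta2\log v_i-\lambda_i(\delta_i-\delta_{i-1}).
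\end{align*}
For $i>r$, the conditional entropy is at least that of the noise, $h_0$. Summation by parts and \eqref{eq:defect} give
\[
\sum_{i\le r}\lambda_i(\delta_i-\delta_{i-1})=\sum_{i\le r}(\lambda_i-\lambda_{i+1})\delta_i\le I(U;S).
\]
Summing over $i$, letting $\epsilon\to0$ and averaging over $(H,L)$ proves \eqref{eq:goal}.
\end{IEEEproof}

\subsubsection{Sharpness of the thresholds}

\begin{thm}{\bf Strict gain beyond the thresholds.}
\label{th:sharp}
In each of the following cases, state knowledge strictly increases capacity for every sufficiently large $c$ and all $P\ge P_0(c)$.
\begin{enumerate}
\item[(i)] In \eqref{eq:model}, $A=cA^\circ$, where $A^\circ$ is zero-mean Gaussian with a fixed nonsingular covariance. Either $K<d$, or $K=d$ and the covariance is not a multiple of the identity.
\item[(ii)] In \eqref{eq:mimo}, $H=\Id$ and $A=c\,\Theta$, where $\Theta$ is Haar and $n\le K<d_n$.
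\end{enumerate}
\end{thm}
\begin{IEEEproof}
The transmitter adds a small quadratic function of the state to a Gaussian codeword. The details are in App.~\ref{app:sharp}.
\end{IEEEproof}

Taking $K=d$ and almost equal powers in (i) shows that $1/d$ cannot be replaced by a larger constant in Th.~\ref{th:exact}(i). Part (ii) shows that the numbers of interferers in Th.~\ref{th:exact}(ii) and Th.~\ref{th:mimo} cannot be lowered.

\section{WFFD channel with a dominant interferer}
\label{sec:dominant}

We return to \eqref{eq:model} and drop the balance condition. Assume that $\E[A^*A]$ is finite and nonsingular. Let $P_A^{\rm G}$ be the zero-mean Gaussian law with the same matrix $\E[A^*A]$, and define
\[
D_A=D(P_A\|P_A^{\rm G}),\qquad \tau_0=1+c_2^2+\dots+c_K^2 .
\]
The quantity $D_A$ is finite exactly when $h(A)$ is finite, and it does not change when the coordinates of $A$ are rescaled.

\begin{thm}{\bf Approximate capacity for arbitrary powers.}
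\label{th:approx}
There is a universal constant $\Delta$ such that, for all $K$, all $P$ and all such fading laws,
\begin{equation}
\left|\,\Cc-\frac\beta2\log\Big(1+\frac P\tau\Big)-\log\log\Big(e+\frac{\min\{P,c_1^2\}}{\tau_0}\Big)\right|\le\Delta(1+D_A). \label{eq:approx}
\end{equation}
The same estimate holds for $\Cc_0$ with the double logarithm removed.
\end{thm}
\begin{IEEEproof}
The converse is Th.~\ref{th:outer} with $Q\propto(1+|a|^2)^{-\beta/2}P^{\rm G}_A$. For achievability, each binary digit of the strongest state is cancelled for a different trial value of the fading, and the trial value moves slowly from digit to digit. This adapts the digit construction of Besicovitch sets in \cite{sawyer,keich}. The proof is in App.~\ref{app:approx}.
\end{IEEEproof}

For zero-mean Gaussian fading $D_A=0$, so the gap is universal; a singular covariance is handled by dropping the unused states. For the channel $Y=X+cA^\circ S+Z$ of \cite{wffd}, with any fixed $A^\circ$ of finite variance and differential entropy, we obtain
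\[
\Cc=\frac12\log\Big(1+\frac P{1+c^2}\Big)+\log\log\big(e+\min\{P,c^2\}\big)+O(1),
\]
uniformly in $P$ and $c$. This includes Gaussian, Rayleigh and uniform fading. For $c^2\ge P$, the capacity is $\log\log(e+P)+O(1)$. Pre-coding thus gains no pre-log, as expected in \cite{wffd}, but its gain is unbounded.

\subsubsection*{Discussion}
For i.i.d.\ zero-mean Gaussian links of variance $c^2$, the value $\Cc-\Cc_0$ of state knowledge is as follows.
\begin{center}
\begin{tabular}{c|c|c}
real & complex & $\Cc-\Cc_0$\\ \hline
$K=1$ & $K=1$ & zero if $c\le1$; always $\log\log(e+\min\{P,c^2\})+O(1)$\\
$K=2$ & --- & uniformly bounded; positive for large $c$ and $P\ge P_0(c)$\\
$K\ge3$ & $K\ge2$ & zero for all $P$ and $c$
\end{tabular}
\end{center}
The conditions of Th.~\ref{th:exact} are sufficient, and we do not claim that they describe every law with $\Cc=\Cc_0$. In particular, we do not know the largest $c$ for which a single Rayleigh interferer gives no gain. Our proofs also need Gaussian states and fading that is independent over time. Whether the exact results persist under block fading is left open.

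\section{Conclusions}
\label{sec:concl}
We evaluated the GP capacity of the WFFD channel exactly for Gaussian fading without a dominant interferer, for isotropic fading with enough interferers, and for a class of single-interferer laws. In all these cases, non-causal knowledge of every interfering signal adds nothing to capacity. The converse counts collisions only with states of larger norm, which makes the collision bound tight. With one receive antenna and a dominant interferer whose fading has finite variance and differential entropy, the gain is doubly logarithmic, and the weaker interferers act as thermal noise up to a bounded gap.

\appendices

\section{Proof of Lem.~\ref{lem:mono}}
\label{app:mono}
Fix $(U,X,S)$. Write $S_1=tS_1'+\sqrt{1-t^2}\,S''$, where $S_1'$ and $S''$ are independent and standard, and are conditionally independent of $(U,X)$ given $S$. Put $S'=(S_1',S_2,\dots,S_K)$ and $U'=(U,S'')$. Then $Y'=Y-\sqrt{1-t^2}A_1S''$ is the output of the weakened channel with state $S'$, and
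\begin{align*}
I(U;Y|A)-I(U;S)&\le I(U;Y',S''|A)-I(U;S',S'')\\
&=I(U;Y'|A,S'')-I(U;S'|S'')\\
&\le I(U';Y'|A)-I(U';S').
\end{align*}
The last step uses the independence of $S'$ and $S''$.

\section{Proof of Th.~\ref{th:sharp}}
\label{app:sharp}

\noindent
$\bullet$ {\bf A criterion for a strict gain.}
Consider \eqref{eq:mimo} with $H=\Id$. Let $T$ be a Hermitian $K\times K$ matrix, and suppose that
\[
\Id+AA^*=v\,\Id,\qquad ATA^*=tv\,\Id
\]
for scalars $v$ and $t$ that depend on $A$. This is automatic for $n=1$. Note that $v\ge1$ and $|t|\le\|T\|$. We show that state knowledge helps at all large $P$ if
\begin{equation}
d_n\,\E[t^2/v]>\tr(T^2)\,\E[1/v]. \label{eq:crit}
\end{equation}

Put $m=\beta n$. The vector $W=(AS+Z)/\sqrt v$, viewed in $\R^m$, is standard and independent of $A$. Let $\xi=S^*TS-\beta\tr T$. Gaussian conditioning gives
\[
\E\xi^2=2\beta\tr(T^2),\qquad \E[\xi|A,W]=t(|W|^2-m).
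\]
Let $\chi(y)=y_1(|y|^2-m-2)$, so that $\E\chi(W)^2=2(m+2)=2\beta d_n$. Let $\psi$ be odd, smooth and compactly supported. Integration by parts gives
\[
\E[(|W|^2-m)\,\partial_1\psi(W)]=\E[\chi(W)\psi(W)].
\]
Put $W_\epsilon=W+\epsilon v^{-1/2}\xi\,\mathbf e_1$, where $\mathbf e_1$ is the first real coordinate vector. Apply the cross-entropy bound with the density proportional to $\exp(-|y|^2/2+\epsilon tv^{-1/2}\psi(y))$. By Taylor's theorem,
\[
h(W_\epsilon|A)\le h(W)+\frac{\epsilon^2}2\Big(2\beta\tr(T^2)\,\E[1/v]-\E[t^2/v]\,\E\big[(2\chi\psi-\psi^2)(W)\big]\Big)+O(\epsilon^3).
\]
The remainder is uniform in $A$, because $t$, $v^{-1/2}$, $\psi$ and the derivatives of $\psi$ are bounded.

Choose $\psi$ close to $\chi$ in mean square. Under \eqref{eq:crit}, the coefficient of $\epsilon^2$ is then negative. We can therefore fix $\epsilon,\delta>0$ such that
\[
h(AS+Z+\epsilon\xi\mathbf e_1|A)\le h(AS+Z|A)-\delta .
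\]
Take $X=U+\epsilon\xi\mathbf e_1$, where $U$ is white Gaussian, independent of $S$, and uses the remaining power. By \eqref{eq:gp}, the rate $h(U)-h(AS+Z|A)+\delta$ is achievable. The capacity without state knowledge is
\[
\frac m2\E\log\big(2\pi e(P/n+v)\big)-h(AS+Z|A)=h(U)-h(AS+Z|A)+o(1)
\]
as $P\to\infty$. This proves the criterion.

\smallskip\noindent
$\bullet$ {\bf Case (i).}
Here $v=1+|A|^2$. Let $\nu$ be the probability law proportional to $v^{-1}P_A$. Then \eqref{eq:crit} reads $d\,\E_\nu t^2>\tr(T^2)$.

If $\F=\R$ and $K=1$, take $T=1$. As $c\to\infty$, $\nu$ tends to the standard Cauchy law. Hence $\E_\nu t^2=\E_\nu[A^4/(1+A^2)^2]\to3/8$, which exceeds $1/3$.

Otherwise $\beta K\ge2$. Take $T=\E_\nu[A^*A/v]$, so that $\E_\nu t=\tr(T^2)$. By Jensen's inequality, it suffices to show that $d\tr(T^2)>1$ for large $c$. First,
\[
\tr T=1-\frac{c^2\E[v^{-2}]}{c^2\E[v^{-1}]}\to1 .
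\]
Indeed, the denominator increases to $\E|A^\circ|^{-2}$. If $\beta K=2$, this limit is infinite, while the numerator is bounded because $A^\circ$ has a bounded density. If $\beta K\ge3$, the limit is finite and the numerator tends to zero by dominated convergence.

If $K<d$, the bound $\tr(T^2)\ge(\tr T)^2/K$ finishes the proof. If $K=d$, let $A^\circ$ have independent coordinates with variances $b_j$. Then $T$ tends to a diagonal matrix of trace one, with entries proportional to
\[
\E\frac{|A^\circ_j|^2}{|A^\circ|^4}=\int_0^\infty\frac{s\,b_j}{1+2sb_j/\beta}\,\E\big[e^{-s|A^\circ|^2}\big]\,ds .
\]
Distinct $b_j$ give distinct entries, so the limit of $\tr(T^2)$ exceeds $1/d$.

\smallskip\noindent
$\bullet$ {\bf Case (ii).}
Take $T=\Id$, so that $t=c^2/(1+c^2)$. Then \eqref{eq:crit} reads $d_nt^2>K$, which holds for large $c$.

\section{Proof of Th.~\ref{th:approx}}
\label{app:approx}
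All implied constants are universal. Assume $D_A<\infty$, and put $\rho=\min\{P,c_1^2\}/\tau_0$.

\smallskip\noindent
$\bullet$ {\bf The rate without state knowledge.}
The function $\Psi=\max\{1,|A_j/c_j|^{-1/2}\}$ has bounded mean under $P^{\rm G}_A$. So \eqref{eq:dv} gives
\begin{equation}
\E\log^+(c_j/|A_j|)\le2D_A+O(1). \label{eq:small}
\end{equation}
By concavity,
\[
\E\log(1+|A|^2)\ge\log\tau+\sum_j\frac{c_j^2}{\tau}\,\E\log\frac{|A_j|^2}{c_j^2}\ge\log\tau-O(1+D_A).
\]
Together with Jensen's inequality, this gives
\begin{equation}
0\le\Cc_0-\frac\beta2\log(1+P/\tau)\le O(1+D_A). \label{eq:c0approx}
\end{equation}

\smallskip\noindent
$\bullet$ {\bf Converse.}
The law $P^{\rm G}_A$ is a spherical mixture, since it is a linear image of the law of $\Omega M$ with $M$ a standard matrix. Hence
\[
Q(da)=\zeta^{-1}(1+|a|^2)^{-\beta/2}P_A^{\rm G}(da)
\]
is Archimedean, where $\zeta$ is the normalizing constant. We have
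\[
D(P_A\|Q)=D_A+\frac\beta2\E\log(1+|A|^2)+\log\zeta .
\]
Th.~\ref{th:outer} and Jensen's inequality give
\begin{equation}
\Cc\le\frac\beta2\log(P+\tau)+\log\zeta+D_A+O(1). \label{eq:conv1}
\end{equation}

Split the numbers $\frac12,\frac12,c_1^2,\dots,c_K^2$ into two groups with sums $x\ge y>0$, so that $x\ge\tau/2$. The function $u^{-\beta/2}$ is a constant multiple of $\int_0^\infty s^{\beta/2-1}e^{-\beta su/2}ds$. Taking $u=1+|a|^2$ and using $e^s\ge(1+s/2)^2$, we get
\begin{align*}
\zeta&\le O(1)\int_0^\infty s^{\beta/2-1}\Big[e^s\prod_j(1+sc_j^2)\Big]^{-\beta/2}ds\\
&\le O(1)\int_0^\infty s^{\beta/2-1}\big[(1+sx)(1+sy)\big]^{-\beta/2}ds
\le O(1)\,x^{-\beta/2}\Big(1+\log\frac xy\Big).
\end{align*}
The last step splits the integral at $1/x$ and $1/y$.

If $c_1^2\ge\tau_0$, take $x=c_1^2$ and $y=\tau_0$. Otherwise every number is at most $\tau/2$, and adding them to one group until its sum reaches $\tau/4$ gives $x/y\le3$. In both cases \eqref{eq:conv1} becomes
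\begin{equation}
\Cc\le\frac\beta2\log(1+P/\tau)+\log\log(e+c_1^2/\tau_0)+D_A+O(1). \label{eq:conv2}
\end{equation}
If $c_1^2\le\max\{P,\tau_0\}$, this is the required bound. If not, use Lem.~\ref{lem:mono} to reduce $c_1^2$ to $\max\{P,\tau_0\}$. This keeps $c_1$ the largest coefficient and leaves $D_A$ and $\tau_0$ unchanged. Then \eqref{eq:conv2} gives $\Cc\le\log\log(e+\rho)+D_A+O(1)$.

\smallskip\noindent
$\bullet$ {\bf A slowly moving sequence of trial values.}
Identify $\F$ with $\R^\beta$. For an integer $q\ge0$, put $\eta=2^{-q}$ and $L=36\cdot2^{\beta q}$. For $0\le j\le q$, the grid
\[
\mathcal G_j=\eta4^j\mathbb Z^\beta\cap[-2^j,2^j]^\beta
\]
has at most $9\cdot2^{\beta(q-j)}$ points. Going around a spanning tree gives a nearest-neighbour walk from $0$ to $0$ that visits all of $\mathcal G_j$ in fewer than $18\cdot2^{\beta(q-j)}$ steps.

Concatenate these walks for $j=q,q-1,\dots,0$, and then stay at $0$. The resulting sequence $b_1=0,b_2,\dots$ satisfies $|b_k|\le\sqrt2/\eta$, has non-increasing step lengths, and completes all the walks by time $L$. For every $a\in\F$ there is $k=k(a)\le L$ such that
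\begin{equation}
|a-b_{k+i}|\le4(i+1)\,\eta\,(1+|a|^2)\qquad\text{for all }i\ge0. \label{eq:path}
\end{equation}
To see this when $|a|\le2^q$, let $j\ge0$ be minimal with $|a|\le2^j$, so that $4^j\le4(1+|a|^2)$. Take a time $k$ at which the walk on $\mathcal G_j$ is within $\eta4^j$ of $a$. All later steps have length at most $\eta4^j$. When $|a|>2^q$, take $k=1$ and note that all steps have length at most $2^q\le|a|\le\eta|a|^2$.

\smallskip\noindent
$\bullet$ {\bf Achievability.}
Let $q\ge0$ be the largest integer with $16^{q+1}4^L\le\rho$. If there is none, then $\rho=O(1)$ and \eqref{eq:c0approx} suffices. Otherwise, maximality gives
\[
\beta\log(1/\eta)\ge\log\log(e+\rho)-O(1).
\]
Put $\ell=\frac\eta4\min\{\sqrt P,c_1\}$, so that $4^L\tau_0\le\ell^2\eta^2$. Expand the strongest state in binary:
\[
c_1S_1=\ell\Big(M+\sum_{k\ge1}s_k2^{-k}\Big),\qquad M\in\mathbb Z^\beta,\quad s_k\in\{0,1\}^\beta .
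\]
Let $X_0$ be $\sqrt{P/2}$ times an independent standard variable, and choose
\[
U=(X_0,M),\qquad X=X_0-\ell\sum_{k\ge1}b_ks_k2^{-k},
\]
with products taken in $\F$. The subtracted term has modulus at most $2\ell/\eta\le\sqrt P/2$, so the power constraint holds. Since $\ell\le c_1$,
\begin{equation}
I(U;S)=H(M)\le\beta\log(c_1/\ell)+O(1). \label{eq:a1}
\end{equation}

Put $a=A_1/c_1$ and $v_0=1+\sum_{j\ge2}|A_j|^2$. Then
\[
Y=X_0+a\ell M+\ell\sum_{k\ge1}(a-b_k)s_k2^{-k}+\sqrt{v_0}\,Z_0,
\]
where $Z_0$ is standard and independent of $(A,S_1,X_0)$. Fix $A$ and let $k=k(a)$. The first $k-1$ digits have entropy at most $\beta k\log2$. By \eqref{eq:path}, the other digits contribute a term of modulus $O(\ell\eta2^{-k}(1+|a|^2))$. The entropy of $Y$ given $U$ and this value of $A$ is therefore at most
\begin{align*}
&\beta k\log2+\frac\beta2\log\big(\ell^2\eta^24^{-k}(1+|a|^2)^2+v_0\big)+O(1)\\
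&\qquad\le\beta\log(\ell\eta)+\frac\beta2\log\big((1+|a|^2)^2+v_0/\tau_0\big)+O(1).
\end{align*}
As $\E|a|^2=1$ and $\E v_0=\tau_0$, it follows that
\begin{equation}
h(Y|A,U)\le\beta\log(\ell\eta)+O(1). \label{eq:a2}
\end{equation}

Finally, for fixed $A$, the entropy of $Y$ is at least
\[
h(X+A_1S_1)=h(X_0)+I(S_1;X+A_1S_1).
\]
Dividing $X+A_1S_1$ by $A_1$ estimates $S_1$ with mean square error at most $\beta P/|A_1|^2$. By the Gaussian rate-distortion bound, the mutual information is at least $\frac\beta2\log^+(|A_1|^2/P)$. With \eqref{eq:small}, this gives
\begin{equation}
h(Y|A)\ge\frac\beta2\log\max\{P,c_1^2\}-O(1+D_A). \label{eq:a3}
\end{equation}
Substituting \eqref{eq:a1}--\eqref{eq:a3} into \eqref{eq:gp} yields
\[
\Cc\ge\frac\beta2\log\max\{P/c_1^2,1\}+\log\log(e+\rho)-O(1+D_A).
\]
Since $\max\{P/c_1^2,1\}\ge\frac12(1+P/\tau)$, this completes the proof.

\begin{thebibliography}{99}

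\bibitem{costa} M.~Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, pp.~439--441, 1983.

\bibitem{wffd} S.~Rini and S.~Shamai (Shitz), ``On capacity of the writing onto fast fading dirt channel,'' \emph{IEEE Trans. Wireless Commun.}, vol.~17, no.~11, 2018. Section numbers refer to arXiv:1606.06039.

\bibitem{gp} S.~Gel'fand and M.~Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, pp.~19--31, 1980.

\bibitem{avner} Y.~Avner, B.~M. Zaidel, S.~Shamai, and U.~Erez, ``On the dirty paper channel with fading dirt,'' in \emph{Proc. 26th IEEE Conv. Electrical and Electronics Engineers in Israel}, 2010, pp.~525--529.

\bibitem{rs15} S.~Rini and S.~Shamai (Shitz), ``On the dirty paper channel with fast fading dirt,'' arXiv:1501.04263, 2015.

\bibitem{rs16} S.~Rini and S.~Shamai (Shitz), ``On the capacity of the dirty paper channel with fast fading and discrete channel states,'' arXiv:1602.02205, 2016.

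\bibitem{khisti} A.~Khisti, U.~Erez, A.~Lapidoth, and G.~Wornell, ``Carbon copying onto dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~5, pp.~1814--1827, 2007.

\bibitem{grover} P.~Grover and A.~Sahai, ``On the need for knowledge of the phase in exploiting known primary transmissions,'' in \emph{Proc. IEEE DySPAN}, 2007, pp.~462--471.

\bibitem{kao} D.~T.~H. Kao and A.~Sabharwal, ``An upper bound on the capacity of vector dirty paper with unknown spin and stretch,'' arXiv:1305.3934, 2013.

\bibitem{bennatan} A.~Bennatan and D.~Burshtein, ``On the fading-paper achievable region of the fading MIMO broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, 2008.

\bibitem{hindy} A.~Hindy and A.~Nosratinia, ``Ergodic fading MIMO dirty paper and broadcast channels: Capacity bounds and lattice strategies,'' arXiv:1706.06693, 2017.

\bibitem{dj} A.~G. Davoodi and S.~A. Jafar, ``Aligned image sets under channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the collapse of degrees of freedom under finite precision CSIT,'' arXiv:1403.1541, 2014.

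\bibitem{cordoba} A.~C\'ordoba, ``The Kakeya maximal function and the spherical summation multipliers,'' \emph{Amer. J. Math.}, vol.~99, pp.~1--22, 1977.

\bibitem{sawyer} E.~Sawyer, ``Families of plane curves having translates in a set of measure zero,'' \emph{Mathematika}, vol.~34, pp.~69--76, 1987.

\bibitem{keich} U.~Keich, ``On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\R^2$,'' \emph{Bull. London Math. Soc.}, vol.~31, pp.~213--221, 1999.

\bibitem{marstrand} J.~M. Marstrand, ``Packing planes in $\R^3$,'' \emph{Mathematika}, vol.~26, pp.~180--183, 1979.

\bibitem{falconer} K.~J. Falconer, ``Continuity properties of $k$-plane integrals and Besicovitch sets,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~87, pp.~221--226, 1980.

\bibitem{egk} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\end{thebibliography}
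\end{document}
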